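# THE LIMITS OF REPLAY-GAP GUARANTEES: AN EXACT GAP EXPONENT AND A THREE-EXAMPLE OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two interfering examples and small steps, a bound on the ratios of successive replay times is known to guarantee retention in online logistic regression. We show that this guarantee does not extend to general separable data, and determine what replaces it. Consider finite data with margin $\gamma$, any constant step size, and schedules that revisit every example within $O(n^\theta)$ updates, where $0<\theta<1$. We compute the exact worst-case value of $\liminf_n z\cdot w_n/\log n$ for an example $z$. It is positive precisely when
$$\theta<\frac1{1+\log(\|z\|/\gamma)}.$$
This worst case ranges over all dimensions and all lengths of the other examples. For data in the unit ball, the reciprocal of the critical exponent lies between $\log(1/\gamma)-2$ and $\log(1/\gamma)+1$. In dimension $d\ge2$ it lies between $d$ and $2d-1$. We also give three explicit examples, one rare and two non-orthogonal common ones, on which geometric replay with a small ratio retains at every step size below 8. On these examples no upper bound on replay-time ratios guarantees retention, and neither do gaps $O(n^{0.995})$. Retention exactly at the critical exponent is not decided.

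## 1 INTRODUCTION

Is it always safe to replay an example earlier than required? A guarantee stated through an upper bound on replay gaps needs this to be so, because it covers every schedule that meets its deadlines. *Replay-Gap Thresholds* (Anonymous, 2027) proves such a guarantee for an interfering pair with small steps. Replay-time ratios may vary arbitrarily in a compact subinterval of $(1,R_c)$, where $R_c$ is also the threshold for geometric replay. That paper leaves arbitrary datasets and multiple rare directions untreated. We determine how much of its guarantee survives there.

Our main result is the exact worst-case margin under gaps $O(n^\theta)$, over all finite separable datasets. The critical exponent for an example $z$ is $1/(1+\log(\|z\|/\gamma))$, at every constant step size. Safe gaps are therefore polynomially shorter than the gaps of order $n$ that a pair tolerates. The matching datasets are retained with no replay at all. Their failure is produced by inserting extra replay, of vanishing frequency, into a schedule that retains.

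The exact construction uses many dimensions and examples of very different lengths. We also determine the reciprocal exponent within an additive constant for data in the unit ball, and within a factor of two in each fixed dimension.

The obstruction does not require several rare examples. We keep the protocol of Anonymous (2027), with one rare example, fixed bursts and a common cycle, and drop only orthogonality of the common examples. On three explicit vectors the formula for the geometric threshold persists, while the threshold for varying ratios collapses to one.

**Relation to prior work.** The closest results are Theorems 2 and 3 of Anonymous (2027). The first is the pair guarantee above. The second treats orthogonal common examples and ratios near a fixed reference. For general data, Nacson et al. (2019, Theorem 1) prove that all margins diverge under small steps and adversarial orders within epochs, so their deterministic gaps are bounded. Jung et al. (2025) treat cyclic and uniformly random task orders. Evron et al. (2023) study continual classification by exact projections, and Schliserman and Koren (2026, Corollary 3) bound its forgetting under random orders. Dai et al. (2026) design a scheduler with bounded rehearsal gaps, but do not derive a classification guarantee from that bound. Mahdaviyeh et al. (2025) show that replay can increase forgetting in linear regression. We know of no earlier threshold for growing gaps on general separable data.

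Several proof devices have precedents. Monotone distance to feasible points goes back at least to Motzkin and Schoenberg (1954), and a logarithmically scaled separator is used as a comparator by Ji and Telgarsky (2018). Averaging a comparator with successive iterates appears in the last-iterate analysis of Zamani and Glineur (2023). Harvey et al. (2019) obtain a logarithmic last-iterate loss by opening one coordinate at a time. Rotation by many nearly parallel projections is classical, and Evron et al. (2022) use it to force forgetting. The scalar growth estimate and the centered replay map are adapted from Anonymous (2027). Every estimate we need is proved below.

## 2 MODEL

Let $Z\subset\mathbb R^d$ be a finite set of signed examples. Put
$$\mu(w)=\min_{z\in Z}z\cdot w,\qquad \gamma=\max_{\|u\|=1}\mu(u),$$
and assume $\gamma>0$. A schedule is a deterministic sequence $y_1,y_2,\ldots$ in $Z$. For a constant step size $\eta>0$, the iterates are
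$$w_n=w_{n-1}+\alpha_ny_n,\qquad \alpha_n=\frac{\eta}{1+\exp(y_n\cdot w_{n-1})}.\tag{1}$$
We call $\alpha_n$ the *response*. An example $z$ is *retained* if $z\cdot w_n>0$ for all large $n$. It is *forgotten infinitely often* if $z\cdot w_n<0$ for infinitely many $n$.

A schedule has *gap exponent* $\theta\in(0,1)$ if there is a constant $C$ such that, for every $n$, any $\lceil Cn^\theta\rceil$ consecutive times in $[1,n]$ contain a visit to every example. This is only an upper bound on gaps. Logarithms are natural.

## 3 AN EXACT GAP EXPONENT FOR ARBITRARY DATA

For $0<\theta<1$ and $\rho\ge1$, define
$$\Phi(\theta,\rho)=\max_{\theta\le b\le1}\left\{b-\theta\rho\, e^{(b-1)/\theta}\right\}
=\begin{cases}1-\theta(1+\log\rho),&\theta(1+\log\rho)\le1,\\[2pt] \theta\left(1-\rho e^{1-1/\theta}\right),&\theta(1+\log\rho)>1.\end{cases}\tag{2}$$

**Theorem 1 (Exact worst-case margin).** *Fix $0<\theta<1$.*

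*(a) For every finite separable dataset, every schedule with gap exponent $\theta$, every $\eta>0$, every $w_0$, and every $z\in Z$,*
$$\liminf_{n\to\infty}\frac{z\cdot w_n}{\log n}\ge\Phi\left(\theta,\frac{\|z\|}\gamma\right).$$

*(b) For every $\rho>1$ and $\varepsilon>0$, there are a finite separable dataset in some dimension, an example $z_*$ with $\|z_*\|/\gamma=\rho$, and a schedule with gap exponent $\theta$ such that, for every $\eta>0$ and every $w_0$,*
$$\liminf_{n\to\infty}\frac{z_*\cdot w_n}{\log n}\le\Phi(\theta,\rho)+\varepsilon.$$
*All but a vanishing fraction of this schedule's updates use one common example. On the same dataset, every schedule with only $O(n^{1-\theta})$ other updates up to time $n$ retains all examples.*

Thus an example with $\|z\|/\gamma=\rho$ is always retained when $\theta<1/(1+\log\rho)$. For each larger $\theta<1$, such an example can be forgotten infinitely often.

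**Proof mechanism.** Fix a late time $n$ and measure margins in units of $\log n$. During the last $n^b$ updates, the iterate cannot move appreciably away from a comparator whose margins are all at least $b$. The gap condition forces some iterate in that window to have all margins at least about $b-\theta$. Moving the comparator a fraction $\delta/\theta$ of the way toward this iterate lowers its margins by about $\delta$, which a shorter window can afford. Repetition shrinks the distance exponentially and gives (2).

The construction makes each of these inequalities nearly tight. It moves the iterate along circular arcs centered at the successive comparators, using one new coordinate for each arc. Appendices B and C give the two proofs.

## 4 DEPENDENCE ON MARGIN AND DIMENSION

Call $\theta\in(0,1)$ *safe* for a class of datasets if every schedule with gap exponent $\theta$ retains every example, for all datasets in the class, all step sizes and all initializations. Let $\theta_{\rm mar}(\gamma)$ be the supremum of safe exponents for finite datasets in the unit ball with margin at least $\gamma$, in any dimension. Let $\theta_{\rm dim}(d)$ be the supremum for finite separable datasets in $\mathbb R^d$, with any margin.

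**Theorem 2 (Normalized and fixed-dimensional data).** *For $0<\gamma\le1$ and $d\ge2$,*
$$\log\frac1\gamma-2\le\frac1{\theta_{\rm mar}(\gamma)}\le\log\frac1\gamma+1,\qquad d\le\frac1{\theta_{\rm dim}(d)}\le2d-1.$$

In particular, no positive exponent is safe for all finite separable datasets. By Theorem 1(a), gaps $n^{o(1)}$ are safe for all of them.

## 5 A THREE-EXAMPLE OBSTRUCTION TO RATIO GUARANTEES

Take the linearly independent vectors
$$z_1=(-20,10,1),\qquad z_2=(-4,-2,1),\qquad z_*=(1,0,0).\tag{3}$$
Fix an integer $B\ge1$ and $0<\eta<8$. A *burst schedule* makes $B$ consecutive updates on $z_*$ starting at each time $t_k$, where $t_{k+1}\ge t_k+B$. The remaining updates alternate between $z_1$ and $z_2$.

Following Anonymous (2027), put $F(m)=m+\eta/(1+e^m)$ and $S_B(m)=F^B(m)-m$. Since $|F'|<1$, the function $S_B$ is strictly decreasing, with limits $B\eta$ and $0$. Set
$$\kappa=20/3,\qquad R_c=\exp(S_B(0)/\kappa)>1.$$

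**Theorem 3 (A geometric threshold without a switching threshold).** *For the data (3), with $B\ge1$ and $0<\eta<8$, the following statements hold.*

*(a) If $t_{k+1}/t_k\to R\in(1,e^{B\eta/\kappa})$, then from every initialization the common margins are $\log n+O(1)$ and*
$$\liminf_n z_*\cdot w_n=S_B^{-1}(\kappa\log R).$$
*In this range, all examples are retained if $R<R_c$, and $z_*$ is forgotten infinitely often if $R>R_c$.*

*(b) For every $R_+>1$, there are $R_->1$ and a burst schedule with $R_-\le t_{k+1}/t_k\le R_+$ that forgets $z_*$ infinitely often from every initialization.*

*(c) Some burst schedule with gap exponent $0.995$ and vanishing replay frequency forgets $z_*$ infinitely often from every initialization.*

The pair theorem of Anonymous (2027) excludes (b) for an interfering pair in its step range, so three examples are the fewest possible there. By Theorem 2, every exponent below $1/5$ is safe for (3). The safe gap scale of this dataset is therefore polynomial and strictly sublinear.

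**Proof mechanism.** A cluster of early replays adds a large multiple of $z_*$ to the iterate. The common stream then repairs its own margins, first mainly along the long vector $z_1$ and then along $z_2$. These two corrections turn the added vector through more than a right angle. A larger gain in rare margin therefore produces a larger loss before the next replay. Appendix D gives the proof.

## 6 INTERPRETATION AND LIMITS

**What a gap guarantee costs.** A schedule with gap exponent $\theta$ visits each example $\Omega(n^{1-\theta})$ times by time $n$. On (3), $O(\log n)$ well-placed replays suffice, yet deadlines that force polynomially many replays still allow failure. A guarantee for general data at a logarithmic budget must therefore use more than an upper bound on gaps.

**What is not settled.** The results concern training margins under deterministic schedules on finite datasets. The bad schedules are adversarial, and their failures can be very far apart. At the critical exponent, $\Phi=0$ and the sign of the margin is not determined. We do not close the additive gap or the factor-two gap in Theorem 2, and $0.995$ is not optimized. Theorem 3(b) chooses $R_-$ close to one and uses non-orthogonal common examples, so it is consistent with the local results of Anonymous (2027).

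## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. No claim depends on a numerical experiment.

## REFERENCES

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Under review at ICLR, 2027.

C. Dai, N. Roongjirarat, and F. Ye. Beyond class marginals: Bounding rehearsal gaps without freezing class co-occurrence. arXiv:2609.25735, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. ICML, 2023.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

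H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. ICLR, 2025.

Y. Mahdaviyeh et al. Replay can provably increase forgetting. arXiv preprint, 2025.

T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. AISTATS, 2019.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

**Proof dependencies.** Appendix A contains two estimates used throughout. Appendix B proves the guarantees in Theorems 1 and 2, and Appendix C proves their converses. Appendix D proves Theorem 3 from Appendix A alone.

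## A TWO BASIC ESTIMATES

Let $u$ be a unit vector with $\mu(u)=\gamma$. Put $G=\max_{z\in Z}\|z\|$ and $C_0=\eta e^{(\eta G^2+1)/2}$. The function $\mu$ is concave and positively homogeneous.

**Lemma 4 (Comparator inequality).** *For every schedule, every vector $p$, and every $t\ge1$,*
$$\|w_t-p\|^2+\alpha_t\le\|w_{t-1}-p\|^2+C_0e^{-y_t\cdot p}.$$

*Proof.* Put $m=y_t\cdot w_{t-1}$ and $x=m-y_t\cdot p+(\eta G^2+1)/2$. Expanding the square shows that the left side exceeds $\|w_{t-1}-p\|^2$ by at most $2x\alpha_t$. Now use $2x\le e^x$ and $0<\alpha_t\le\eta e^{-m}$. □

Summing with $p=u\log n/\gamma$ gives, for every schedule,
$$\|w_n\|=O(\log n),\qquad \sum_{t\le n}\alpha_t=O(\log^2n).\tag{4}$$

**Lemma 5 (Scalar growth).** *Let $x_0\le\dots\le x_T$ and $\Delta_t=(1+e^{x_t})(x_{t+1}-x_t)$.*

*(i) If all $\Delta_t\le C$, then $e^{x_T}\le e^{x_0}+Ce^CT$.*

*(ii) If all $\Delta_t\ge c>0$ and $T\ge2+4|x_0|/c$, then $e^{x_T}\ge cT/4$.*

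*Proof.* In (i), $e^{x_{t+1}}-e^{x_t}\le e^Ce^{x_t}(x_{t+1}-x_t)\le Ce^C$. In (ii), each increment is at least $c/2$ while $x_t<0$, so $x_t\ge0$ after at most $T/2$ steps. Each later step raises $e^{x_t}$ by at least $ce^{x_t}/(1+e^{x_t})\ge c/2$. □

## B GUARANTEES UNDER POLYNOMIAL GAPS

In this appendix the schedule has gap exponent $\theta$, and $L=\log n$.

### B.1 A well-classified iterate in each window

**Lemma 6.** *Fix $\vartheta>\theta$ and $b\in(\theta,1]$. For all large $n$, there is an integer $s\in[n-n^b,\,n-n^b/2]$ with $\mu(w_s)\ge(b-\vartheta)L$.*

*Proof.* The window contains $\Omega(n^{b-\theta})$ disjoint blocks that each visit every example. By (4), one block has total response $\sigma=O(n^{\theta-b}L^2)=o(1)$. By (1), each visit in this block occurs at margin at least $\log(\eta/\sigma-1)$. No margin changes by more than $G^2\sigma$ within the block. At its last time $s$, therefore, $\mu(w_s)\ge(b-\theta)L-O(\log L)$. □

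### B.2 Shrinking comparators: proof of Theorem 1(a)

Fix $\vartheta>\theta$, $b\in(\theta,1)$ and an integer $J\ge1$. Put $\delta=(1-b)/J$ and $b_j=1-j\delta$ for $0\le j\le J$. Let $s_j$ be the time that Lemma 6 gives for $b_j$. For large $n$ we have $s_0<\dots<s_J<n$. Define
$$p_0=w_{s_0}+\frac{\vartheta L}\gamma u,\qquad p_{j+1}=\frac{\vartheta p_j+\delta w_{s_{j+1}}}{\vartheta+\delta}.$$
Then $\mu(p_j)\ge b_jL$. This holds for $j=0$, and concavity gives the inductive step:
$$\mu(p_{j+1})\ge\frac{\vartheta b_j+\delta(b_j-\delta-\vartheta)}{\vartheta+\delta}L=b_{j+1}L.$$

Put $r_j=\|w_{s_j}-p_j\|$. At most $n^{b_j}$ updates occur in $(s_j,n]$, so Lemma 4 gives
$$\|w_t-p_j\|\le r_j+\sqrt{C_0}\qquad(s_j\le t\le n).$$
Hence $r_0=\vartheta L/\gamma$ and $r_{j+1}\le(1+\delta/\vartheta)^{-1}(r_j+\sqrt{C_0})$. It follows that
$$z\cdot w_n\ge\mu(p_J)-\|z\|\,\|w_n-p_J\|\ge\left[b-\frac{\vartheta\|z\|}\gamma\left(1+\frac{1-b}{J\vartheta}\right)^{-J}\right]L-O(1).$$
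Divide by $L$ and let $n\to\infty$, then $J\to\infty$, then $\vartheta\downarrow\theta$. Taking the supremum over $b$ gives (2). □

Since $\|z\|\le1$ in the unit ball, this also proves $1/\theta_{\rm mar}(\gamma)\le1+\log(1/\gamma)$.

### B.3 The guarantee in dimension $d$

Let $\theta<\vartheta<1/(2d-1)$. Apply Lemma 6 with $b_j=1-2(j-1)\vartheta$, for $1\le j\le d$, to obtain times $s_j$. Note that $b_d>\vartheta$. Suppose that $z\cdot w_n\le0$ for some $z\in Z$ and some large $n$, and put $x_j=w_n-w_{s_j}$.

We have $z\cdot x_j\le-(b_d-\vartheta)L<0$. The total response $A_j$ over $(s_j,n]$ is therefore $\Omega(L)$, and $u\cdot x_j\ge\gamma A_j>0$. For $j<k$, the midpoint $p=(w_{s_j}+w_{s_k})/2$ satisfies $\mu(p)\ge b_kL$. Lemma 4 yields
$$x_j\cdot x_k=\|w_n-p\|^2-\|w_{s_k}-p\|^2\le C_0-A_k<0.$$

Thus the $d+1$ vectors $z,x_1,\ldots,x_d$ have negative pairwise inner products and positive inner products with $u$. Such vectors are linearly independent. Indeed, a linear relation writes one vector $v$ as a positive combination of each of two disjoint subfamilies. Then $\|v\|^2\le0$, and pairing with $u$ shows that both subfamilies are empty. Independence is impossible in $\mathbb R^d$, so $1/\theta_{\rm dim}(d)\le2d-1$. □

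## C THE MATCHING CONSTRUCTION

### C.1 The dataset

Fix $0<\vartheta<\theta$ and put $\beta=1-\vartheta$. For stages $k=1,\ldots,K$, choose angles $\phi_k\in(0,\pi/2)$ and integers $M_k\ge2$, and put $\delta_k=\phi_k/M_k$. In an orthonormal basis $e_0,\ldots,e_K$, define
$$f_0=e_0,\qquad f_k=f_{k-1}-\|f_{k-1}\|\tan\phi_k\,e_k.$$
Thus $\|f_k\|=\|f_{k-1}\|/\cos\phi_k$. The common example is $z_0=e_0/\beta$. The rare examples are
$$z_{k,i}=f_{k-1}+\|f_{k-1}\|\cot(i\delta_k)\,e_k\quad(1\le i\le M_k),\qquad z_*=f_K.\tag{5}$$

Every rare example has $e_0$-coordinate one, so $\gamma\ge1$. Each $f_{k-1}$ lies on the segment from $f_k$ to $z_{k,1}$. Hence $e_0$ is in the convex hull of the data, and $\gamma=1$.

For an integer $j\ge0$ and $\delta>0$ with $j\delta<\pi/2$, the addition formula gives $\cos(j\delta)\le\cos^j\delta$, strictly if $j\ge2$. Therefore
$$g_k:=\frac{\cos^{M_k}\delta_k}{\cos\phi_k}\in\left(1,\frac1{\cos\phi_k}\right),$$
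and $g_k\to1/\cos\phi_k$ as $M_k\to\infty$.

### C.2 A chain of projections

Choose levels $1>b_1\ge\dots\ge b_K>0$, and set
$$a_0=\beta,\qquad h_k=b_k-a_{k-1},\qquad a_k=b_k-g_kh_k.$$
Call the levels *admissible* if, for every $k$,
$$h_k>0,\qquad\text{and either }\ b_k<\theta\ \text{ or }\ b_k-a_k<\theta.\tag{6}$$
Start at $\beta e_0$. In stage $k$, project orthogonally onto the hyperplanes $z_{k,i}\cdot v=b_k$, for $i=1,\ldots,M_k$ in order.

**Lemma 7.** *For admissible levels, each projection adds a positive multiple of its example. The polygonal path of stage $k$ satisfies $\mu\ge a_k$. At the final point, $z_*$ has margin $a_K$.*

*Proof.* Regard $z_*$ as belonging to stage $K+1$. Assume inductively that all examples of stages $k$ and later have margin $a_{k-1}$ at the starting point $v_0$ of stage $k$. This holds for $k=1$. These examples then have margin $b_k$ at the center
$$p_k=v_0+h_kf_{k-1}/\|f_{k-1}\|^2.$$
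Drop the index $k$ from $\phi,\delta,M$, and put
$$\nu(\psi)=\cos\psi\,\frac{f_{k-1}}{\|f_{k-1}\|^2}-\sin\psi\,\frac{e_k}{\|f_{k-1}\|}.$$
This vector has constant length and rotates in the plane that contains all $z_{k,j}$. Direct calculation gives
$$z_{k,j}\cdot\nu(\psi)=\frac{\sin(j\delta-\psi)}{\sin(j\delta)},\qquad z\cdot\nu(\psi)=\frac{\cos(\phi-\psi)}{\cos\phi}\quad\text{for $z$ in a later stage}.\tag{7}$$
In particular, $z_{k,i}\cdot\nu(i\delta)=0$ and $z_{k,i}\cdot\nu((i-1)\delta)>0$. The successive projections are therefore
$$v_i=p_k-h_k\cos^i\delta\;\nu(i\delta),\qquad0\le i\le M,$$
and each adds a positive multiple of $z_{k,i}$. Since $\nu(\phi)=f_k/(\|f_k\|^2\cos\phi)$, consecutive centers satisfy
$$p_{k+1}-p_k=(b_{k+1}-b_k)f_k/\|f_k\|^2.\tag{8}$$

By concavity of $\mu$, it suffices to check the margins at the points $v_i$.

- *Current examples.* By (7), $z_{k,j}\cdot\nu(i\delta)\le1$. Their margins are at least $b_k-h_k\ge a_k$.
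- *Later examples.* Their margin is $b_k-h_k\cos^i\delta\,\cos((M-i)\delta)/\cos\phi\ge a_k$. Equality holds at $i=M$, which continues the induction.
- *Earlier examples.* Let $z=z_{l,j}$ with $l<k$. For every $m\ge l$,
$$z\cdot f_m=\|f_{l-1}\|^2\bigl(1-\tan\phi_l\cot(j\delta_l)\bigr)\le0.$$
Also $z\cdot e_k=0$, so $z\cdot\nu(i\delta)\le0$. The levels are nonincreasing, so (8) gives $z\cdot v_i\ge z\cdot p_k\ge z\cdot p_l=b_l>a_k$.
- *The common example.* Its margin starts at one, and every projection increases it. □

### C.3 Sparse replay resets the state

**Lemma 8.** *On the dataset (5), a fixed schedule with $O(n^{1-\theta})$ rare updates up to time $n$ satisfies $w_n=\beta e_0\log n+O(1)$. The bound is uniform for $(\eta,w_0)$ in compact subsets of $(0,\infty)\times\mathbb R^{K+1}$.*

*Proof.* Write $w_n=\xi_ne_0+w_n^\perp$. Every update increases $\xi_n$, and the common margin is $\xi_n/\beta$. Lemma 5(ii), applied along the common updates, gives $\xi_n\ge\beta\log n-O(1)$.

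Common updates leave $w^\perp$ unchanged. At a rare time $t$, Lemma 4 with $p=\xi_{t-1}e_0$ gives
$$\|w_t^\perp\|^2+\alpha_t\le\|w_{t-1}^\perp\|^2+O(t^{-\beta}).$$
The $j$th rare time is $\Omega(j^{1/(1-\theta)})$, and $\beta>1-\theta$. The errors are thus summable, so the total rare response is finite.

Consequently $w_n=A_nz_0+O(1)$, where $A_n$ is the accumulated common response. The common margin is within $O(1)$ of $A_n\|z_0\|^2$. Both parts of Lemma 5 apply to this last quantity and show that it equals $\log n+O(1)$. All constants have the stated uniformity. □

### C.4 Realizing the chain by logistic updates

**Proposition 9.** *For admissible levels, there is a schedule with gap exponent $\theta$ and vanishing rare frequency such that $\liminf_n z_*\cdot w_n/\log n\le a_K$ for all $\eta>0$ and all $w_0$.*

*Proof.* A *sweep* visits each example once. An *episode* starting at time $n$ has one phase for each projection of Lemma 7, in the same order. The phase for $y=z_{k,i}$ makes $\lceil n^{b_k}\rceil$ main updates on $y$, with a sweep after every $\lceil n^\theta\rceil$ of them.

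*One phase.* Let the corresponding projection move $v$ to $v'=v+\lambda y$, and put $L=\log n$. Suppose that the phase starts at $\tilde w=Lv+o(L)$. We show that it ends at $Lv'+o(L)$.

Let $A$ be the running total response of its main updates, and put $x=y\cdot\tilde w+A\|y\|^2$. As long as its sweeps have total response at most one, the iterate is $\tilde w+Ay+O(1)$. Lemma 5 then applies to $x$ with constants independent of $n$. Since $y\cdot v<b_k$, part (i) gives $x\le b_kL+O(1)$, and so $0\le A\le\lambda L+o(L)$. The iterate is therefore within $o(L)$ of the segment from $Lv$ to $Lv'$. By Lemma 7, all its margins are at least $(a_k-o(1))L$.

If $b_k<\theta$, the phase has no sweep once $n$ is large. Otherwise it has $O(n^{b_k-\theta})$ sweep updates, each with response at most $\eta n^{-a_k+o(1)}$. Their total is $o(1)$ by (6), so it never exceeds one. Lemma 5(ii) now gives $x=b_kL+O(1)$ at the end of the phase. Hence $A=\lambda L+o(L)$, as required.

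An episode starting at $\beta e_0L+O(1)$ thus ends with $z_*$-margin $(a_K+o(1))L$, uniformly for $(\eta,w_0)$ in compact sets. Its length is $O(n^{b_1})=o(n)$.

*Repetition.* Begin with the constant sequence $z_0,z_0,\ldots$, and insert a sweep after its $\lceil j^{1/(1-\theta)}\rceil$th term for each $j\ge1$. This base schedule has gap exponent $\theta$. It satisfies Lemma 8 after any finite number of further insertions.

Insert episodes at times $n_1<n_2<\cdots$, chosen inductively. Take $n_r\ge2n_{r-1}$ beyond the end of the previous episode. Make it so large that episode $r$ ends with $z_*$-margin at most $(a_K+1/r)\log n_r$ whenever $\|w_0\|\le r$ and $1/r\le\eta\le r$.

The number of phases in an episode is fixed, so sweeps near time $n$ remain $O(n^\theta)$ apart. The rare count is $O(n^{1-\theta}+n^{b_1})=o(n)$. Each fixed $(\eta,w_0)$ is covered by all late episodes. □

### C.5 Choice of parameters

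Put $D_k=\sum_{l\le k}(1-1/g_l)$ and $b_k=1-\vartheta D_k$. Induction gives $h_k=\vartheta/g_k$ and $a_k=b_k-\vartheta$. These levels are admissible whenever $\vartheta D_K<1$, and
$$a_K=1-\vartheta(1+D_K).\tag{9}$$

**Proof of Theorem 1(b).** For $1<r<e^{1/\theta}$, take $\cos\phi_k=r^{-1/K}$ and $M_k=M$ for all $k$. Then $\|f_K\|=r$ and $D_K\le\sum_k\log g_k\le\log r$, so the levels are admissible. Let $M\to\infty$, then $K\to\infty$, then $\vartheta\uparrow\theta$. In this limit,
$$D_K\to\log r,\qquad b_K\to1-\theta\log r,\qquad a_K\to1-\theta(1+\log r).$$

Put $\rho_c=e^{1/\theta-1}$. If $\rho\le\rho_c$, take $r=\rho$. Then $a_K\to\Phi(\theta,\rho)$.

If $\rho>\rho_c$, take $\rho_c<r<\min\{\rho,e^{1/\theta}\}$, so that eventually $0<b_K<\theta$. Append one stage with $\cos\phi_{K+1}=r/\rho$, $M_{K+1}=M$ and $b_{K+1}=b_K$. It has $h_{K+1}=\vartheta$ and satisfies (6). The new target $z_*=f_{K+1}$ has norm $\rho$, and
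$$a_{K+1}=b_K-\vartheta g_{K+1}\to1-\theta\log r-\theta\rho/r.$$
As $r\downarrow\rho_c$, this tends to $\theta(1-\rho/\rho_c)=\Phi(\theta,\rho)$.

In either case, fix parameters that come within $\varepsilon$ of the limit and apply Proposition 9. Lemma 8 gives the last assertion of the theorem. □

**Completion of Theorem 2.** Suppose that $1/(1+D_K)<\theta<1$. Choose $\vartheta$ slightly above $1/(1+D_K)$, with $\vartheta<\min\{\theta,1/D_K\}$. Then (9) is negative, so $\theta$ is not safe for the resulting dataset.

*Dimension.* Take $K=d-1$, $M_k=2$ and $\phi_k\uparrow\pi/2$. Then $g_k\to\infty$ and $1+D_K\to d$. Hence $1/\theta_{\rm dim}(d)\ge d$.

*Margin.* The lower bound is trivial unless $\log(1/\gamma)>3$, so assume $J=\lfloor1/\gamma\rfloor\ge20$. Use one stage for each $j=J,J-1,\ldots,3$, in that order, with
$$\cos\phi=1-1/j,\qquad M=\lceil\sqrt j\,\rceil.$$
We have $M^2\le2j-1$. This is clear for $M=2$, and follows from $j\ge(M-1)^2+1$ for $M\ge3$.

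The stage labeled $j$ begins with $\|f\|=J/j$, and
$$\sin\delta\ge\frac{\sin\phi}M=\frac{\sqrt{2j-1}}{jM}\ge\frac1j.$$
Its examples have norms $\|f\|/\sin(i\delta)\le J$. Also $\|z_*\|=J/2$.

The Taylor series of $-\log\cos x$ has nonnegative coefficients and starts at order two. Thus $\cos^M(\phi/M)\ge(\cos\phi)^{1/M}$, and Bernoulli's inequality gives
$$1-\frac1g\ge1-\left(1-\frac1j\right)^{1-1/M}\ge\frac{1-1/M}j\ge\frac1j-\frac1{j^{3/2}}.$$
Summing over the stages,
$$1+D_K\ge\log(J+1)-\tfrac12-\sqrt2>\log(1/\gamma)-2.$$
The stage $j=3$ alone gives $D_K\ge1/6$. We may therefore take $\vartheta<9/10$, which gives $\|z_0\|<10<J$.

Divide all examples by $J$. The data now lie in the unit ball and have margin $1/J\ge\gamma$. For the evolution of the margins, this rescaling is equivalent to replacing $(\eta,w_0)$ by $(\eta/J^2,w_0/J)$. Proposition 9 covers all such pairs. □

## D PROOFS FOR THE THREE-EXAMPLE DATASET

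Write $m_1,m_2,m_*$ for the three margins, and put $e_3=(0,0,1)$. From (3),
$$z_1\cdot z_2=61,\qquad\|z_1\|^2=501,\qquad\|z_2\|^2=21,\qquad e_3=\tfrac16z_1+\tfrac56z_2+\kappa z_*.\tag{10}$$
Every common update raises both common margins and lowers $m_*$. By (4) and Lemma 5(ii), a run of $T\ge\sqrt n$ common updates that ends at a large time $n$ finishes with
$$m_1,m_2\ge\log T-C,\tag{11}$$
where $C$ depends only on $\eta$. Throughout this appendix, the meaning of "large" can be chosen uniformly for $w_0$ in a bounded set.

### D.1 Geometric replay: proof of part (a)

Here $C,c>0$ denote constants that depend only on $\eta,B,R$. Put
$$q_k=w_{t_k-1}-e_3\log t_k,\qquad\tau_k=\log(t_{k+1}/t_k).$$
Let $A_1,A_2,A_*$ be the total responses in $[t_k,t_{k+1})$. By (10),
$$q_{k+1}-q_k=(A_1-\tau_k/6)z_1+(A_2-5\tau_k/6)z_2+(A_*-\kappa\tau_k)z_*.\tag{12}$$

*Boundedness.* Let $k$ be large. By (11), $z_i\cdot q_k\ge-C$ for $i=1,2$. A burst lowers a common margin by at most $20B\eta$, so both common margins exceed $\log t_k-C$ throughout the period. All three total responses are therefore at most $C$, and the iterate moves by at most $C$. It follows that $A_i\le Ce^{-z_i\cdot q_k}$. Also $A_*=S_B(z_*\cdot q_k)$.

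Each term of (12) has inner product with $q_k$ at most $C-c|z\cdot q_k|$, where $z$ is its example. For the common terms, use $z_i\cdot q_k\ge-C$ and $xe^{-x}\le1$. For the rare term, use the limits of $S_B$ and $0<\kappa\log R<B\eta$. The examples span $\mathbb R^3$, so
$$\|q_{k+1}\|^2\le\|q_k\|^2-c\|q_k\|+C.$$
Consequently
$$\|q_k\|\le C_1\quad\text{for all large }k,\tag{13}$$
where $C_1$ depends only on $\eta,B,R$. In particular, $C_1$ is independent of $w_0$ and of any finite prefix of the schedule.

*Convergence.* The centered iterates $p=w_n-e_3\log n$ are now bounded. A common update on $z_i$ changes $p$ by $(\eta e^{-z_i\cdot p}z_i-e_3)/n+O(n^{-2})$. Up to $O(n^{-2})$, two consecutive common updates form an Euler step of length $2/n$ for
$$\dot p=\frac\eta2\sum_{i=1}^2e^{-z_i\cdot p}z_i-e_3.$$
This is the gradient flow of a smooth convex function, so it exists for all positive times. Let $\Psi$ be its map at time $\log R$, and let $\Gamma$ apply $F^B$ to the first coordinate. The local errors sum to $o(1)$ over a period. Grönwall's inequality gives $q_{k+1}=\mathcal T(q_k)+o(1)$, where $\mathcal T=\Psi\circ\Gamma$.

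The map $\Gamma$ strictly reduces the distance between two points unless their difference is orthogonal to $z_*$, in which case it preserves the difference. The map $\Psi$ is nonexpansive, and it strictly reduces the distance unless the difference is orthogonal to both $z_1$ and $z_2$. Hence $\mathcal T$ strictly reduces every nonzero distance.

The set $\Omega$ of limit points of $(q_k)$ is nonempty and compact, and $\mathcal T(\Omega)=\Omega$. If its diameter were positive, a pair attaining it would have preimages in $\Omega$ that are farther apart. So $q_k$ converges.

By (12) and linear independence, $S_B(z_*\cdot q_k)\to\kappa\log R$. The rare margin rises during bursts and falls between them, so its liminf is the limit of $z_*\cdot q_k$. Boundedness of $p$ gives the common margins. □

### D.2 The overshoot

**Lemma 10.** *Suppose that an alternating run of common updates starts at $w+Wz_*$, with $W\ge0$. Let $E\ge\eta$ satisfy $|(z_1-z_2)\cdot w|\le E$ and $z_*\cdot w\le E$. If the run ends with $m_2\ge z_2\cdot w-E$, then it ends with*
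$$m_*\le4E-W/25.$$

*Proof.* Let $A_1,A_2$ be the total responses of the run. The final condition on $m_2$ says that
$$61A_1+21A_2\ge4W-E.\tag{14}$$
Let $A_1',A_2'$ be the responses accumulated up to the first state with $m_1>m_2$, or up to the end if there is no such state. In this initial part, a $z_2$-update has smaller response than the $z_1$-update just before it. Indeed, that earlier update was made with $m_1\le m_2$, and it raised $m_2$. Hence $A_2'\le A_1'+E$.

If a state with $m_1>m_2$ occurs, then (10) gives $0<E-16W+440A_1'+40A_2'$, and so $480A_1\ge16W-41E$. If none occurs, (14) gives $82A_1\ge4W-22E$. In both cases $A_1\ge W/30-E/3$.

The final rare margin is at most $E+W-20A_1-4A_2$. Eliminating $A_2$ by (14),
$$21m_*\le25E+5W-176A_1\le84E-\tfrac{13}{15}W.$$
Since $13/315>1/25$, the claim follows. □

### D.3 Bounded ratios: proof of part (b)

Fix $1<R<\min\{R_+,R_c\}$ and use the base rule $t_{k+1}=\lfloor Rt_k\rfloor$. Let $t$ be a large burst start at which (13) holds. A *cluster* consists of $H$ bursts, beginning at $t$ and spaced by the rule $t_{k+1}=\lfloor(1+\varepsilon)t_k\rfloor$. The base rule then resumes.

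During the cluster, both common margins are at least $\log t-C-20HB\eta$, and there are at most $((1+\varepsilon)^H-1)t$ common updates. Choose $\varepsilon=\varepsilon(H)\in(0,R-1)$ so small that their total response is at most one. The cluster then ends at $w+Wz_*$, where $W$ is its total rare response and $\|w-e_3\log t\|\le C_1+G$.

For large $t$, the next common run has length at least $(R-1)t/2$. By (11), Lemma 10 applies with a constant $E$ that does not depend on $H$.

Each rare update in the cluster occurs at margin at most $C_1+W$, so
$$W\left(1+e^{C_1+W}\right)\ge HB\eta.$$
Fix $H$ so large that this forces $W>100E$. The common run then ends with $m_*<0$.

Alternate such clusters with stretches of the base rule. Make the $j$th stretch long enough that (11) and (13) apply for all $\|w_0\|\le j$. The same $H$ and $\varepsilon$ work each time, because $C_1$ does not depend on the prefix. If the first burst is late enough, all ratios lie in $[1+\varepsilon/2,R]$. □

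### D.4 Polynomial gaps: proof of part (c)

Put $\varepsilon=1/200$ and $\theta=1-\varepsilon$. The vector $\ell=(\varepsilon,\,4\varepsilon/3,\,1+20\varepsilon/3)$ satisfies $z_1\cdot\ell=z_2\cdot\ell=1$ and $z_*\cdot\ell=\varepsilon$. It is a positive combination of $z_1,z_2,z_*$, with coefficients
$$\lambda_1=\tfrac16+\tfrac{11}9\varepsilon,\qquad\lambda_2=\tfrac56+\tfrac{49}9\varepsilon,\qquad\lambda_*=\varepsilon+20\lambda_1+4\lambda_2.$$
Suppose that, after a finite prefix, bursts start at the base times $\lceil k^{1/\varepsilon}\rceil$. We claim that
$$w_n=\ell\log n+o(\log n).\tag{15}$$

Write $w_n=\xi_n\ell+w_n^\perp$, with $w_n^\perp\perp\ell$. Each update raises $\xi$ by an amount comparable to its response. If $\xi_{2n}-\xi_n\le1$, the total response in $(n,2n]$ is therefore $O(1)$, and the iterate moves by $O(1)$ there. Each example $z$ has $\Omega(n^{z\cdot\ell})$ visits in this interval. Its visit with the smallest response shows that $z\cdot w_{2n}\ge(z\cdot\ell)\log n-O(1)$. Combining these inequalities with the coefficients above gives $\xi_{2n}\ge\log n-O(1)$. In all cases, then,
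$$\xi_{2n}\ge\min\{\xi_n+1,\ \log n-O(1)\}.$$
Induction over powers of two and monotonicity give $\xi_n\ge\log n-O(1)$.

By Lemma 4 with $p=\xi_{t-1}\ell$, update $t$ raises $\|w^\perp\|^2$ by at most $O(t^{-y_t\cdot\ell})$. This is $O(1/t)$ for a common update and $O(1/k)$ in burst $k$. Hence $\|w_n^\perp\|^2=O(\log n)$.

Finally, fix $\delta>0$ and let $n$ be large. Any update $t\le n$ with $\xi_{t-1}\ge(1+\delta)\log n$ has response at most $\eta n^{-y_t\cdot\ell}$. These responses sum to $O(1)$, so $\xi_n\le(1+\delta)\log n+O(1)$. This proves (15).

At a large base burst time $t$, make $\lceil t^\theta\rceil$ adjacent bursts, followed by $\lceil t^\theta\rceil$ common updates. Then return to the base times. By (15) and Lemma 5(ii), the adjacent bursts have total response $W\ge(1-2\varepsilon-o(1))\log t$. By (11) and (15), Lemma 10 applies with $w=w_{t-1}$ and $E=(\varepsilon+o(1))\log t$. The common run ends with
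$$m_*\le\left(4\varepsilon-\frac{1-2\varepsilon}{25}+o(1)\right)\log t=(-0.0196+o(1))\log t<0.$$

Repeat this at times that at least double, taking the $j$th late enough to cover all $\|w_0\|\le j$. Every example has gaps $O(n^\theta)$, and the rare count is $O(n^\theta)=o(n)$. This completes the proof of Theorem 3. □
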